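# How Much of a Bag Must Be Remembered? The Memory Cost of Learning from Label Proportions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Learning from Label Proportions (LLP), training instances arrive in bags of size $k$, and each bag reveals only the fraction of its labels that are positive. The EasyLLP estimator can learn from one instance per bag, at the price of $k$ times more bags. Later estimators avoid that price but use every instance. Either way, the learner holds $k$ times more data than a supervised learner. We ask whether this is necessary and determine the answer up to constant factors. For $2^d$ hypotheses on $b$-bit instances, reaching excess error $\varepsilon$ in one pass over $n$ bags takes, in the worst case,
$$\Theta\left(\frac{bd}{\varepsilon^2}\,\max\left\{1,\ \frac{k}{\log(n\varepsilon^2/d)}\right\}\right)$$
bits of memory. This holds from $n$ of order $d/\varepsilon^2$ up to streams of length exponential in $\min\{b,d\}$. The upper bound is attained by keeping only the bags with extreme proportions. We also prove a weaker trade-off for arbitrary classes and any number of epochs. It shows that, for halfspaces, no choice of bag-level loss frees SGD from a dependence on the bag size.

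## 1 Introduction

A supervised learner is shown a label for each training instance. In Learning from Label Proportions (LLP), the instances come in groups of $k$, called *bags*, and all that is disclosed about the labels of a bag is how many are positive. The goal is still a classifier that is accurate on individual instances. Election returns and privacy-preserving reports of ad conversions are published in this form.

For i.i.d. bags, Busa-Fekete et al. (2023) showed that the expectation of any instance-level loss can be estimated without bias. Their EasyLLP estimate has variance $O(k)$ even when it is computed from a single instance, and their SGD algorithm accordingly picks one instance per bag and discards the rest. For a class of $2^d$ hypotheses, this variance bound and median-of-means give excess error $\varepsilon$ from one instance of each of $O(kd/\varepsilon^2)$ bags. Later work brought the number of bags down to $O(d/\varepsilon^2)$ by using all $k$ instances of each (Busa-Fekete et al., 2025; Applebaum et al., 2025).

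The two approaches have the same footprint. Both retain on the order of $kd/\varepsilon^2$ instances, where a supervised learner retains $d/\varepsilon^2$. It is not evident that this is needed. A learner could replace each bag by a coreset, a sketch or a gradient. It could choose these summaries adaptively and draw many more bags to compensate for what they lose. For linear models, the MeanMap method of Quadrianto et al. (2008) reduces the dependence on the labels to a single mean vector. We therefore ask: *how much of its bags must a learner remember?*

**Main contributions.** Let each instance occupy $b$ bits.

1. We give a one-pass algorithm that learns any class of $2^d$ hypotheses while storing only bags with unusually high or low proportions. With $g$ times more bags than it needs, it saves a factor of order $\min\{k,\log g\}$ in memory (Theorem 4.1).

2. We prove that no algorithm saves more (Theorem 4.2). For most classes, a learner that uses $O(d/\varepsilon^2)$ bags needs memory proportional to its entire input. Matching the memory of supervised learning takes $2^{\Omega(k)}$ times more bags.

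3. For any class and any number of epochs, we lower bound the product of bags, memory and epochs (Theorem 5.1). For halfspaces this product is at least $k^{0.99}$. It can be much smaller than $k$ only for classes that are nearly linear in few features, which is the situation that MeanMap exploits (Theorem 5.3).

**Related work.** The number of i.i.d. bags needed in LLP is studied by Busa-Fekete et al. (2023; 2025), Li et al. (2024) and Applebaum et al. (2025). None of their lower bounds restricts memory, and we know of no earlier memory lower bound that grows with the bag size. Our algorithm recovers class means from two pools with different proportions, as in Quadrianto et al. (2008). Scott and Zhang (2020) also merge bags according to their observed proportions, in order to obtain consistency.

Memory lower bounds against exponentially many labeled examples begin with Raz (2016), and Garg et al. (2018) extend them to all classes with an extractor property. For labels that are correct with probability $1/2+\varepsilon$, Garg et al. (2021) proved bounds of order $bd/\varepsilon$ and conjectured that the right dependence for parities is $1/\varepsilon^2$. Two recent preprints prove that conjecture (arXiv:2612.49123; arXiv:2612.50783), and the first covers general extractor classes. We therefore claim no novelty for the case $k=1$ of Theorem 4.2.

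Transferring those results to LLP, by forming bags out of labeled examples, yields no factor of $k$. The surrogate labels of EasyLLP do turn bags into very noisy examples, but that reduction goes in the wrong direction for a lower bound. Our learner sees the whole bag, whose instances are dependent given the proportion. The answer also has a different shape, since the required memory keeps decreasing as $n$ grows.

Our main proof uses the density-restoring partition of Göös et al. (2017), a relative of presampling (Unruh, 2007). The multi-epoch bound follows the route from communication to memory taken by Braverman et al. (2016) and Dagan and Shamir (2018), and uses an inequality of Jayram (2009). The corresponding bounds of Dagan and Shamir require polynomially small correlations, whereas with large bags a constant correlation is already hard to find. The role of $L^1$ approximation in agnostic learning, and the use of its dual, come from Kalai et al. (2008) and Dachman-Soled et al. (2015).

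## 2 Setup and Notation

Let $\mathcal X=\{0,1\}^b$, and let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,1\}$ with $p=\mathbb P(y=1)$. A labeled bag $(\mathcal B,\alpha)$ is obtained by drawing $(x_1,y_1),\dots,(x_k,y_k)$ i.i.d. from $\mathcal D$ and revealing $\mathcal B=(x_1,\dots,x_k)$ together with the fraction $\alpha$ of positive labels. We also write
$$z=\sqrt k\,(2\alpha-1)=k^{-1/2}\sum_j y_j .$$
The risk of $h:\mathcal X\to\{-1,1\}$ is $\mathcal L(h)=\mathbb P(h(x)\ne y)=(1-\mathbb E[yh(x)])/2$.

A *one-pass learner with memory $s\geq1$* reads $n$ independent labeled bags. It starts from a fixed state $v_0$, computes
$$v_t=F_t(v_{t-1},\mathcal B_t,\alpha_t)\in\{0,1\}^s ,$$
and outputs a classifier $\widehat h$ determined by $v_n$. The maps are arbitrary and may depend on a random seed that is not charged to memory. In particular, the learner has unlimited time and space while it processes a bag, and it sees $\alpha_t$ before deciding what to keep.

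The learner *$\varepsilon$-learns* a class $\mathcal H$ if, for every $\mathcal D$, it achieves $\mathcal L(\widehat h)\le\min_{h\in\mathcal H}\mathcal L(h)+\varepsilon$ with probability at least $2/3$. We do not require $\widehat h\in\mathcal H$.

We write $e_r$ for the elementary symmetric polynomial of degree $r$, and $f(x_U)=\prod_{j\in U}f(x_j)$ for a set of positions $U$. We use two standard facts about independent fair signs $\sigma_j$ (see O'Donnell, 2014, for the second).

- **Sub-Gaussianity.** If $\sum_j w_j^2\le1$, then $\mathbb E\exp\big((\sum_jw_j\sigma_j)^2/4\big)\le\sqrt2$.
- **Hypercontractivity.** For $q\ge2$, $\big\|\sum_U\beta_U\prod_{j\in U}\sigma_j\big\|_q^2\le\sum_U(q-1)^{|U|}\beta_U^2$.

## 3 The Likelihood of a Bag

Both of our lower bounds start from an expansion that separates the contribution of the instances from that of the proportion.

**Definition 3.1.** Fix a distribution $\mu$ on $\mathcal X$ and $\theta\in(0,1)$. For $f:\mathcal X\to[-1,1]$, let $\mathcal D_f$ have marginal $\mu$ and $\mathbb E[y\mid x]=\theta f(x)$. We write $\mathbb P_0$ and $\mathbb E_0$ for the case $f=0$, in which the labels are fair signs independent of the instances. Let $L_f(\mathcal B,\alpha)$ be the likelihood ratio of a labeled bag under $\mathcal D_f$ with respect to $\mathcal D_0$.

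**Proposition 3.2.** *Let $a_r(\alpha)=e_r(y_1,\dots,y_k)/\binom kr$, which depends on the labels only through $\alpha$. Then*
$$L_f(\mathcal B,\alpha)=\sum_{U\subseteq[k]}\theta^{|U|}\,a_{|U|}(\alpha)\,f(x_U).$$

*Proof.* We have $L_f=\mathbb E_0[\prod_j(1+\theta f(x_j)y_j)\mid\mathcal B,\alpha]$. Expand the product. By exchangeability, $\mathbb E_0[\prod_{j\in U}y_j\mid\mathcal B,\alpha]=a_{|U|}(\alpha)$. ∎

The next lemma bounds the weight of the terms supported on part of a bag.

**Lemma 3.3.** *Let $w_1,\dots,w_k\ge0$ have average $\bar w\le1/6$. Then*
$$\sum_{U\subseteq[k]}a_{|U|}(\alpha)^2\prod_{j\in U}w_j\le\exp\big(6\bar w(1+z^2)\big).$$

*Proof.* Maclaurin's inequality gives $e_r(w)\le\binom kr\bar w^r$, and $\binom kr\ge k^r/(e^rr!)$. With $\lambda=e\bar w\le1/2$, the left side is therefore at most $\sum_r r!\,(\lambda/k)^re_r(y)^2$.

Let $\zeta$ be a complex Gaussian with density $e^{-|\zeta|^2}/\pi$. Its powers are orthogonal and $\mathbb E|\zeta|^{2r}=r!$, so the last sum equals
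$$\mathbb E\prod_j\big|1+\sqrt{\lambda/k}\,\zeta y_j\big|^2\le\mathbb E\exp\big(2\sqrt\lambda\,z\operatorname{Re}\zeta+\lambda|\zeta|^2\big)=\frac{e^{\lambda z^2/(1-\lambda)}}{1-\lambda}.$$
This is at most $e^{2\lambda(1+z^2)}$, and $2e\le6$. ∎

To interpret the lemma, take $w_j=\theta^2$ on a fraction $\kappa$ of the bag and $w_j=0$ elsewhere. The exponent is then $6\theta^2\kappa(1+z^2)$. This suggests that a stored instance is worth about $(1+z^2)/k$ labeled examples, so that a learner short of memory should prefer bags with large $|z|$. We now show that this is the only saving available.

## 4 ERM with Bounded Memory

Throughout this section, let
$$u=\min\{k,\ \ln(n\varepsilon^2/d)\}.$$
For a classifier $h$, put $\delta(h)=\mathbb E[h\mid y=1]-\mathbb E[h\mid y=-1]$, where a conditional mean given a null event is taken to be $0$. Then
$$\mathbb E[yh(x)]=(2p-1)\,\mathbb E[h(x)]+2p(1-p)\,\delta(h).\tag{1}$$
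Only $\delta(h)$ is expensive to estimate. Algorithm 1 estimates it from the most extreme bags and minimizes the resulting empirical risk. The constant $C_1$ is absolute.

> **Algorithm 1: ERM on extreme bags**
>
> 1. Set $m=\lceil C_1d/(\varepsilon^2u)\rceil$. Divide the stream into $m$ consecutive groups of $g=\lfloor n/m\rfloor$ bags, ignoring any remainder.
> 2. From each group, keep the first bag with the largest proportion and the last bag with the smallest. These form a *high* pool and a *low* pool.
> 3. From the first $\lceil C_1d/\varepsilon^2\rceil$ bags, also keep one instance each and the average proportion. Use these to estimate $\mathbb E[h(x)]$ and $p$.
> 4. Let $\Gamma$ be the difference between the label proportions of the two pools, and $M(h)$ the difference between the averages of $h$ over them. Let $\widehat\delta(h)$ be $M(h)/\Gamma$ clipped to $[-2,2]$, or $0$ if $\Gamma=0$.
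> 5. Return the $h\in\mathcal H$ that maximizes the plug-in estimate of (1).

**Theorem 4.1.** *There is an absolute constant $C$ such that, for $\varepsilon\in(0,1)$, $d\geq 1$ and $n\ge Cd/\varepsilon^2$, Algorithm 1 $\varepsilon$-learns every class with $|\mathcal H|\le2^d$ using memory*
$$O\left(\frac{kbd}{\varepsilon^2u}+kb\right).$$

Our main result is the converse. Proofs not given in the text are in the appendix.

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $d$ be a positive integer and suppose that*
$$\varepsilon\le c,\qquad n\ge Cd/\varepsilon^2,\qquad nkb\le2^{c\min\{b,d\}}.\tag{2}$$
*Let $\mathcal H$ consist of $2^d$ independent, uniformly random classifiers. With probability at least $0.9$ over $\mathcal H$, every one-pass learner that $\varepsilon$-learns $\mathcal H$ from $n$ bags has memory*
$$s\ge c\,\frac{kbd}{\varepsilon^2u}.$$

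Under (2) we have $u\le d$, so the term $kb$ in Theorem 4.1 is absorbed and the bounds match.

**Corollary 4.3.** *Under (2), the memory needed to $\varepsilon$-learn the hardest class of $2^d$ hypotheses in one pass is*
$$\Theta\left(\frac{bd}{\varepsilon^2}\max\left\{1,\frac{k}{\ln(n\varepsilon^2/d)}\right\}\right).$$

The difficulty in Theorem 4.2 is that the correct answer fits in $d$ bits, so counting the bits of the final state proves nothing. Instead, we follow the likelihood ratio of the state as a polynomial in the unknown classifier. At each step we identify $O((s+d)/b)$ instances that the state can be said to remember. We then delete the monomials that involve too many other instances. Lemma 3.3 shows that the surviving polynomial is too small to single out one hypothesis. Each deletion causes an exponentially small error, and these errors only add up along the stream.

**Comparison to instance-level learning.** At $k=1$, the corollary gives $\Theta(bd/\varepsilon^2)$ for every $n$ in range. Aggregation multiplies this by $k/u$. Thus the factor $k$, which recent estimators remove from the number of bags, remains in the memory.

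**Comparison to picking one instance.** Suppose that a learner stores a summary of $O(b)$ bits per bag, chosen in any adaptive way, and uses $n'\le Ckd/\varepsilon^2$ bags. We may let it ignore further bags and apply Theorem 4.2 with $n=\lceil Ckd/\varepsilon^2\rceil$, provided (2) holds for this $n$. This gives $n'=\Omega\big(kd/(\varepsilon^2\log 2k)\big)$. So no summary of the size of one instance improves on the pick-one rule of EasyLLP by more than a factor $O(\log 2k)$.

## 5 SGD with Bounded Memory

Theorem 4.2 concerns one pass and an unstructured class. We now allow several passes and any class.

An *$N$-epoch learner* is defined as in Section 2, except that it visits each bag up to $N$ times, in an order independent of the data. This covers SGD on any bag-level loss and any architecture, with $s$ counting the bits of the parameters, the optimizer state and any minibatch accumulators. We say that a learner $\varepsilon$-learns $\mathcal H$ *under $\mu$* if it succeeds on all distributions with marginal $\mu$. Inner products are taken in $L^2(\mu)$.

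**Theorem 5.1.** *Let $f_1,\dots,f_m:\mathcal X\to[-1,1]$ have mean zero and be pairwise orthogonal. Suppose that each $f_a$ satisfies $\langle f_a,h_a\rangle\ge\gamma>0$ for some $h_a\in\mathcal H$, that $m\ge12/\gamma^2$, and that $m\ln m\le k$. For $0<\theta\le1/4$, every $N$-epoch learner that $(\theta\gamma/4)$-learns $\mathcal H$ under $\mu$ satisfies*
$$n\,s\,N\ge c\,\theta^{-2}\,m^{1-32\theta^2},$$
*where $c>0$ is an absolute constant.*

**Corollary 5.2.** *For every $A>0$ there are $\varepsilon>0$ and $k_0$ such that, whenever $k_0\le k\le b^A$, $\varepsilon$-learning halfspaces under the uniform distribution on $\{0,1\}^b$ requires $nsN\ge k^{0.99}$.*

*Proof.* Fix an odd $r>A$. The majority of $r$ coordinates is a halfspace. Its correlation with the parity of those coordinates has absolute value $2^{1-r}\binom{r-1}{(r-1)/2}\ge(2r)^{-1/2}$. For large $k_0$ we have $\binom br\ge k$. Apply Theorem 5.1 to $m=\lfloor k/\ln k\rfloor$ suitably signed parities, with $\gamma=(2r)^{-1/2}$ and $\theta=1/100$. ∎

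With unrestricted memory, $O(b^2/\varepsilon^2)$ bags suffice for halfspaces at every $k$. By the corollary, SGD can match this only if its state size times its number of epochs grows almost linearly with $k$. This does not conflict with the SGD guarantees of Busa-Fekete et al. (2025), which concern the square loss of linear predictors.

We can also identify the classes that escape. Let $D(\gamma)$ be the least number of real-valued features on $\mathcal X$ such that every $h\in\mathcal H$ is within $L^1(\mu)$ distance $\gamma$ of an affine function of them.

**Theorem 5.3.** *Fix $\mathcal H$, $\mu$ and $\varepsilon\in(0,1)$.*

*(a) Let $m=\min\{D(400\varepsilon),\lfloor k/\ln(2k)\rfloor\}$. If $m\ge\varepsilon^{-2}$, then $\varepsilon$-learning $\mathcal H$ under $\mu$ requires $nsN=\Omega(m^{0.99})$.*

*(b) Let $D=D(\varepsilon/4)+1$. For every $k$, a one-pass learner that keeps $D+1$ running sums and the previous proportion $\varepsilon$-learns $\mathcal H$ under $\mu$, with $n=O(D^5/\varepsilon^4)$ and $s=O(D\log(2D/\varepsilon)+\log k)$.*

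So, up to polynomial losses and a constant factor in the accuracy, two strategies cover every class. One stores instances, as in Theorem 4.1. The other accumulates a mean vector, as MeanMap does.

## 6 Conclusions

We have determined the worst-case trade-off between memory and the number of bags for one-pass agnostic LLP. Bags of size $k$ multiply the required memory by $k$, and additional bags reduce this factor only logarithmically.

The tight bound is proved for random classes and a single pass. For explicit classes or several epochs, we prove only the weaker product bound of Section 5. Both lower bounds use label noise, and for parities the noise is essential. Without it, the sum of a bag's instances modulo 2 is a single example whose label is determined by the count. Under the uniform distribution, $O(b^2)$ bits then suffice for every $k$. We do not know which other classes admit such a compression in the noiseless case.

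## A Proofs

### A.1 Proof of Theorem 4.1

Take $C_1\ge 1$ and $C\ge(4C_1)^2$. Then $g\ge\sqrt{n\varepsilon^2/d}\ge2$, so $\ell=\min\{k,\lfloor\log_2g\rfloor\}$ satisfies $\ell\ge u/4$. Let $p_*=\min\{p,1-p\}$.

**Lemma A.1.** *We have $\mathbb E\Gamma\ge\frac14p_*\sqrt{\ell/k}$ and $\operatorname{Var}\Gamma\le4/(mk)$.*

*Proof.* The variable $\Gamma$ is an average of $m$ independent copies of the range of $g$ proportions. The range is a convex function of its arguments.

First let $p=1/2$. Split each bag into $\ell$ blocks of size at least $k/(2\ell)$. The label sum of a block is a fair sign times an independent magnitude. By Khintchine's inequality, the magnitude has mean at least $\sqrt{k/(4\ell)}$. By Jensen's inequality, replacing the magnitudes by their means cannot increase the expected range.

Since $g\ge2^\ell$, with probability at least $1-2/e>1/4$ some bag has only positive block signs and another has only negative ones. Their sums then differ by at least $\sqrt{k\ell}$. Hence the expected range of the proportions is at least $\frac18\sqrt{\ell/k}$.

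For general $p$, we may assume $p\le1/2$ by symmetry. Write each Bernoulli$(p)$ indicator as a product of independent Bernoulli$(1/2)$ and Bernoulli$(2p)$ variables, and apply Jensen's inequality to the second factors. This multiplies the previous bound by $2p$.

For the variance, resampling one label can lower the largest proportion only if that label lies in a fixed maximizing bag, and then by at most $1/k$. The Efron–Stein inequality bounds the variance of the maximum by $1/k$. The same holds for the minimum, so the range has variance at most $4/k$. ∎

Condition on all labels. The $2mk$ pooled instances are then independent, and $M(h)$ has mean $\Gamma\delta(h)$. By Hoeffding's inequality and a union bound, with probability at least $0.99$,
$$\Gamma\,|\widehat\delta(h)-\delta(h)|\le|M(h)-\Gamma\delta(h)|\le6\sqrt{d/(mk)}\qquad\text{for all }h\in\mathcal H.$$
By Chebyshev's inequality, $\mathbb E\Gamma\le\Gamma+20/\sqrt{mk}$ with probability at least $0.99$. Since $|\widehat\delta-\delta|\le4$, the two events together give $(\mathbb E\Gamma)|\widehat\delta-\delta|\le86\sqrt{d/(mk)}$. Therefore
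$$p_*|\widehat\delta(h)-\delta(h)|\le344\sqrt{d/(m\ell)}=O(\varepsilon/\sqrt{C_1}).$$

By Hoeffding's inequality again, the estimates of $p$ and of every $\mathbb E[h(x)]$ have error $O(\varepsilon/\sqrt{C_1})$ with probability at least $0.98$. So (1) is estimated uniformly over $\mathcal H$ to within $O(\varepsilon/\sqrt{C_1})$, which suffices for large $C_1$.

The algorithm holds $O(m)$ labeled bags, $O(d/\varepsilon^2)$ further instances and one counter. Since $u\le k$, this is the stated amount of memory. ∎

### A.2 Proof of Theorem 4.2

Let $\mu$ be uniform, and suppose that $s\le ckbd/(\varepsilon^2u)$. Set
$$\theta=5\varepsilon,\qquad T=nk,\qquad\Lambda=2^{d/10},\qquad q=\lceil8d/b\rceil,\qquad r=8(s+d)/b .$$
We take $c$ small and $C$ large. Condition (2) then forces $b,d\ge1/c$, $u\geq 1$ and $\theta\le1/12$.

In this proof, a bar denotes clipping to $[-\Lambda,\Lambda]$. We write $\mathbb E_f$ for the average over all classifiers $f$, and $\mathbb E_{\mathcal H}$ for the average over $f\in\mathcal H$. For a bag of distinct instances, Proposition 3.2, Lemma 3.3 and hypercontractivity give
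$$\mathbb E_fL_f^2\le e^{6\theta^2(1+z^2)},\qquad\mathbb E_fL_f^4\le e^{36\theta^2(1+z^2)},\qquad\text{where}\quad\mathbb E_0\,e^{36\theta^2(1+z^2)}\le e^{1/4}\sqrt2<2.\tag{3}$$

**The pruned likelihood.** Let $I_t=[t]\times[k]$ index the instances of the first $t$ bags, and write $L_t(f)=L_f(\mathcal B_t,\alpha_t)$. For $U\subseteq I_n$, let $U_t$ be its part in bag $t$, and put
$$\beta_U=\prod_t\theta^{|U_t|}a_{|U_t|}(\alpha_t).$$
Given any sets $K_t\subseteq I_t$, define $\mathcal A_0=\{\emptyset\}$ and
$$\mathcal A_t^+=\{U\subseteq I_t:U\cap I_{t-1}\in\mathcal A_{t-1}\},\qquad\mathcal A_t=\{U\in\mathcal A_t^+:|U\setminus K_t|<q\}.$$
Define
$$Q_t(f)=\sum_{U\in\mathcal A_t}\beta_Uf(x_U),\qquad S_t(f)=\sum_{U\in\mathcal A_t^+\setminus\mathcal A_t}\beta_Uf(x_U),\qquad\Delta_t=\overline Q_{t-1}\overline L_t-\overline Q_t .$$
By Proposition 3.2, $Q_{t-1}L_t=Q_t+S_t$.

Let $\mathcal F$ be the set of all functions $f\mapsto\Delta_t(f)$ that arise from some $t$, some data and some sets $K_1,\dots,K_t$. It depends on neither the learner nor $\mathcal H$. Its members are bounded by $2\Lambda^2$, and
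$$|\mathcal F|\le n\,2^{bT}(k+1)^n\,2^{nT}\le2^{4bT^2}.$$

**Lemma A.2.** *With probability at least $0.9$, the class $\mathcal H$ has the following properties.*

*(i) Any two of its members disagree on more than $2/5$ of $\mathcal X$.*

*(ii) $\mathbb E_{\mathcal H}\mathbb E_0[L_f-\overline L_f]\le100(k^22^{-b}+2/\Lambda)$.*

*(iii) $\mathbb E_{\mathcal H}[\Delta\Delta']\le\mathbb E_f[\Delta\Delta']+2^{-0.08d}$ for all $\Delta,\Delta'\in\mathcal F$.*

*Proof.* By Hoeffding's inequality, (i) fails with probability at most $4^d\exp(-2^b/50)$. This is below $0.01$ because $d\le n\le2^{cb}$.

For (ii), bags with a repeated instance contribute at most $k^22^{-b}$ to $\mathbb E_f\mathbb E_0[L_f-\overline L_f]$, since $\mathbb E_0[L_f\mid\mathcal B]=1$. The other bags contribute at most $2/\Lambda$, by $L_f-\overline L_f\le L_f^2/\Lambda$ and (3). By Markov's inequality, (ii) fails with probability at most $0.01$.

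For (iii), each product is bounded by $4\Lambda^4$. Hoeffding's inequality and a union bound give failure probability at most $2^{8bT^2}\exp(-2^{0.04d}/32)$. This is below $0.01$ because $bT^2\le2^{2cd}$. ∎

**Reductions.** Fix such a class, and run the learner on $\mathcal D_f$ for a uniformly random $f\in\mathcal H$. We may fix the learner's seed. The excess risk of $\widehat h$ is $\theta\,\mathbb P(\widehat h\ne f)$. If this is at most $\varepsilon$, then by (i) the member $\widehat f(v_n)$ of $\mathcal H$ nearest to $\widehat h$ equals $f$.

We have $\mathbb E_0[\prod_tL_t-\prod_t\overline L_t]\le n\,\mathbb E_0[L_f-\overline L_f]$. So, by (ii), the success probability is at most
$$\mathbb E_{\mathcal H}\mathbb E_0\Big[\mathbf 1\{\widehat f(v_n)=f\}\prod_t\overline L_t(f)\Big]+100n(k^22^{-b}+2/\Lambda).\tag{4}$$

We generate the instances in two stages. For each position $i\in I_n$, draw a list $X_i$ of $\nu=2^{\lceil b/4\rceil}$ independent uniform points, and then draw $x_i$ uniformly from $X_i$. This does not change the law of the data. Except with probability $(T\nu)^22^{-b}$, all the listed points are distinct. Given any lists, the first term of (4) is at most $1$.

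It therefore suffices to bound that term for fixed lists of distinct points. *From now on, $\mathbb P_0$ and $\mathbb E_0$ are conditional on such lists.* The next lemma chooses the sets $K_t$.

**Lemma A.3.** *For each $t$ there is a function $\pi_t$ of the first $t$ labeled bags that determines $v_t$, the proportions $\alpha_1,\dots,\alpha_t$, and a set $K_t\subseteq I_t$ with $|K_t|\le r$. Given the proportions, with probability at least $1-2^{-d}$ the value of $\pi_t$ is dense, meaning that*
$$\mathbb P_0(x_U=\xi\mid\pi_t)\le2^{-b|U|/8}\qquad\text{for all }U\subseteq I_t\setminus K_t\text{ and all }\xi .$$

*Proof.* Fix the proportions. The instances are uniform on $\prod_{i\in I_t}X_i$, which $v_t$ divides into at most $2^s$ parts. We divide each part into cells.

While the remainder $A$ of the part has probability at least $2^{-s-d}$, choose an inclusion-maximal set $K$ for which some value $\xi$ satisfies
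$$\mathbb P_0(x_K=\xi\mid A)\ge\nu^{-|K|/2}.$$
Such a set exists because the empty set qualifies. Remove $A\cap\{x_K=\xi\}$ as a cell, with $K_t=K$.

Within this cell, every value of $x_U$ with $U\cap K=\emptyset$ has probability at most $\nu^{-|U|/2}$, since otherwise $K\cup U$ would qualify. So the cell is dense. Its probability is at least $2^{-s-d}\nu^{-|K|/2}$ and at most $\nu^{-|K|}$, which gives $|K|\le r$.

The final remainder of each part becomes a cell with $K_t=\emptyset$. These remainders have total probability at most $2^{-d}$. Let $\pi_t$ record the proportions and the cell. ∎

With this choice, $Q_t$, $S_t$ and $\Delta_t$ depend only on $f$ and the first $t$ labeled bags. We now use the memory bound to show that $Q_t$ is small.

**Lemma A.4.** *There is a function $W\ge1$ of $\alpha_1,\dots,\alpha_n$ such that $\mathbb E_0W^2\le2^{d/100}$ and $\sum_{U\in\mathcal A_t}3^{|U|}\beta_U^2\le W$ for every $t$.*

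*Proof.* Let $\kappa_\tau\in[0,1]$ be the fraction of bag $\tau$ that lies in $K_t$, so that $\sum_\tau\kappa_\tau\le r/k$. Every $U\in\mathcal A_t$ has $|U\setminus K_t|\le q-1$. Hence
$$\sum_{U\in\mathcal A_t}3^{|U|}\beta_U^2\le T^{q-1}\sum_{U\subseteq I_t}3^{|U|}\beta_U^2\,T^{-|U\setminus K_t|}\le T^{q-1}\exp\Big(18\theta^2\sum_{\tau\le t}\big(\kappa_\tau+\tfrac1T\big)(1+z_\tau^2)\Big).$$
For the second inequality, the sum factors over bags. We apply Lemma 3.3 to each, with $w_j=3\theta^2$ on $K_t$ and $w_j=3\theta^2/T$ elsewhere.

We have $T^{q-1}\le2^{8cd}$. Since $z_\tau^2\le k$, we also have $\sum_\tau(1+z_\tau^2)/T\le2$. With $Z=\sum_{\tau\le n}(z_\tau^2-8u)_+$,
$$\sum_\tau\kappa_\tau(1+z_\tau^2)\le9ur/k+Z.$$
We may therefore take
$$W=2^{8cd}\exp\big(18\theta^2(2+9ur/k+Z)\big).$$
The assumption on $s$, together with $u\le k$ and $\varepsilon\le c$, gives
$$\frac{\theta^2ur}{k}=\frac{200\,\varepsilon^2u(s+d)}{kb}\le400cd.$$

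It remains to control $Z$. If $u=k$, then $Z=0$. Otherwise $e^u=n\varepsilon^2/d\ge C$. Put $\lambda=36\theta^2\le1/4$. By convexity, $e^{\lambda a}-1\le4\lambda(e^{a/4}-1)$ for $a\ge0$. Sub-Gaussianity then gives
$$\mathbb E_0e^{\lambda(z^2-8u)_+}\le1+4\lambda e^{-2u}\,\mathbb E_0e^{z^2/4}\le1+6\lambda e^{-2u}.$$
By independence, $\ln\mathbb E_0e^{\lambda Z}\le6\lambda ne^{-2u}\le5400d/C$. Altogether, $\ln\mathbb E_0W^2\le1+O(cd+d/C)$, which proves the claim for small $c$ and large $C$. ∎

The next lemma shows that pruning is almost invisible to the learner's state.

**Lemma A.5.** *For every $t$, $\ \mathbb E_{\mathcal H}\mathbb E_0\big|\mathbb E_0[\Delta_t(f)\mid v_t]\big|\le2\cdot2^{-0.04d}$.*

*Proof.* Write $\|G\|^2=\mathbb E_f\mathbb E_0G^2$. Let primes refer to a second copy of the first $t$ labeled bags, which given $\pi_t$ is independent of the original data and has the same conditional law. Since $\pi_t$ determines $v_t$, Jensen's inequality bounds the square of the left side by
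$$\mathbb E_{\mathcal H}\mathbb E_0\big(\mathbb E_0[\Delta_t\mid\pi_t]\big)^2=\mathbb E_0\mathbb E_{\mathcal H}[\Delta_t\Delta_t']\le\big\|\mathbb E_0[\Delta_t\mid\pi_t]\big\|^2+2^{-0.08d}.\tag{5}$$
The inequality is Lemma A.2(iii). We now decompose
$$\Delta_t=S_t+(\overline Q_{t-1}-Q_{t-1})\overline L_t+Q_{t-1}(\overline L_t-L_t)+(Q_t-\overline Q_t).$$

*The clipping terms.* All instances are distinct, so hypercontractivity and Lemma A.4 give $\mathbb E_fQ_\tau^2\le W$ and $\mathbb E_fQ_\tau^4\le W^2$ for every $\tau$. Since $|G-\overline G|\le G^2/\Lambda$, we obtain
$$\|Q_\tau\|\le2^{0.005d},\qquad\|Q_\tau-\overline Q_\tau\|\le2^{-0.095d}.$$
In the same way, (3) gives $\|\overline L_t\|\le\sqrt2$ and $\|L_t-\overline L_t\|\le\sqrt2/\Lambda$. The variables $Q_{t-1}$ and $L_t$ are independent under $\mathbb E_f\mathbb E_0$, because they involve different bags and the values of $f$ on disjoint lists. So the last three terms have total norm at most $4\cdot2^{-0.095d}$.

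*The deleted monomials.* The lists are disjoint, so $\mathbb E_f[f(x_U)f(x'_{U'})]$ equals $1$ if $U=U'$ and $x_U=x_U'$, and equals $0$ otherwise. The two copies share their proportions, and hence their coefficients $\beta_U$. Therefore
$$\big\|\mathbb E_0[S_t\mid\pi_t]\big\|^2=\mathbb E_0\mathbb E_f[S_tS_t']\le\mathbb E_0\sum_{U\in\mathcal A_t^+\setminus\mathcal A_t}\beta_U^2\,\mathbf 1\{x'_U=x_U\},$$
where the index set is that of the first copy.

Every $U$ in this sum has at least $q$ positions outside $K_t$. If $\pi_t$ is dense, then given the first copy the indicator has expectation at most $2^{-bq/8}\le2^{-d}$. Moreover,
$$\sum_{U\in\mathcal A_t^+}\beta_U^2\le We^{6\theta^2(1+z_t^2)},$$
and the right side depends only on the proportions. Given all the proportions, $\pi_t$ fails to be dense with probability at most $2^{-d}$. By Cauchy–Schwarz and (3),
$$\big\|\mathbb E_0[S_t\mid\pi_t]\big\|^2\le2\cdot2^{-d}\,\mathbb E_0\big[We^{6\theta^2(1+z_t^2)}\big]\le3\cdot2^{-0.995d}.$$

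Thus $\|\mathbb E_0[\Delta_t\mid\pi_t]\|\le6\cdot2^{-0.095d}$. Substituting in (5) proves the lemma, since $d$ is large. ∎

**Conclusion of the proof.** For each $f\in\mathcal H$, define
$$R_t=\mathbb E_0\Big[\prod_{\tau\le t}\overline L_\tau(f)\ \Big|\ v_t\Big],\qquad\rho_t=\mathbb E_0\big[\overline Q_t(f)\mid v_t\big],$$
so that $R_0=\rho_0=1$. The state $v_t$ is a function of $v_{t-1}$ and bag $t$, and bag $t$ is independent of the past. So for any function $G$ of the first $t-1$ labeled bags,
$$\mathbb E_0[G\overline L_t\mid v_t]=\mathbb E_0\big[\mathbb E_0[G\mid v_{t-1}]\,\overline L_t\mid v_t\big].$$
It follows that
$$R_t-\rho_t=\mathbb E_0[(R_{t-1}-\rho_{t-1})\overline L_t\mid v_t]+\mathbb E_0[\Delta_t\mid v_t].$$
The factor $\overline L_t$ is nonnegative, is independent of $v_{t-1}$, and has mean at most $1$. By Lemma A.5 and induction,
$$\mathbb E_{\mathcal H}\mathbb E_0|R_n-\rho_n|\le2n\,2^{-0.04d}.$$

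For the fixed lists, the first term of (4) equals $\mathbb E_{\mathcal H}\mathbb E_0[\mathbf 1\{\widehat f(v_n)=f\}R_n]$. Each state names one hypothesis and $|\rho_n|\le\Lambda$, so this term is at most $\Lambda2^{-d}+2n2^{-0.04d}$. The success probability is therefore at most
$$2^{-0.9d}+2n\,2^{-0.04d}+(T\nu)^22^{-b}+100n(k^22^{-b}+2/\Lambda).$$
By (2), this is $2^{-\Omega(\min\{b,d\})}$, and it is below $2/3$ for small $c$. ∎

### A.3 Proof of Theorem 5.1

We first bound what a summary of one bag can reveal about all $m$ alternatives together.

**Lemma A.6.** *If $Y=Y(\mathcal B,\alpha)$ takes at most $2^{s'}$ values, with $s'\ge1$, then*
$$\sum_{a=1}^m\mathbb E_0\big(\mathbb E_0[L_{f_a}-1\mid Y,\alpha]\big)^2=O\big(\theta^2s'\,m^{32\theta^2}\big).$$

*Proof.* Let $\phi_r=\binom kr^{-1/2}e_r(y)$, so that $\mathbb E_0\phi_r^2=1$. Let $\Phi_r\in\mathbb R^m$ have coordinates $\Phi_{r,a}=\binom kr^{-1/2}e_r(f_a(x_1),\dots,f_a(x_k))$. Proposition 3.2 reads
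$$L_{f_a}-1=\sum_{r\ge1}\theta^r\phi_r\Phi_{r,a}.$$

Fix $\alpha$, which is independent of $\mathcal B$. For each value $\eta$ of $Y$, let $w_\eta$ be a unit vector in the direction of $\mathbb E[\Phi_r\mid Y=\eta]$. By Jensen's inequality,
$$\mathbb E\|\mathbb E[\Phi_r\mid Y]\|_2^2\le\mathbb E\max_\eta\langle w_\eta,\Phi_r\rangle^2.$$

Let $A$ be a uniformly random subset of $[k]$. Put $V_j=(f_a(x_j))_{a\le m}$ and $g_a=e_{r-1}((f_a(x_j))_{j\notin A})$. A set of size $r$ has exactly one element in $A$ with probability $r2^{-r}$. Writing $\circ$ for the coordinatewise product, we get
$$\langle w_\eta,\Phi_r\rangle=\frac{2^r}r\binom kr^{-1/2}\,\mathbb E_A\sum_{j\in A}\langle w_\eta\circ g,V_j\rangle .$$

Condition on $A$ and on the instances outside $A$. The remaining $V_j$ are independent and centered. Symmetrization and the sub-Gaussian maximal inequality give
$$\mathbb E\max_\eta\Big(\sum_{j\in A}\langle w_\eta\circ g,V_j\rangle\Big)^2\le O(s')\,\|g\|_\infty^2\ \mathbb E\Big\|\sum_{j\in A}V_jV_j^\top\Big\|_{\rm op}.$$
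We use the matrix Chernoff bound (Tropp, 2015, Theorem 5.1.1): for independent positive semidefinite $m\times m$ matrices $Z_j$ of norm at most $B$,
$$\mathbb E\Big\|\sum_jZ_j\Big\|_{\rm op}\le(e-1)\Big\|\sum_j\mathbb EZ_j\Big\|_{\rm op}+B\ln m.$$
Here $\mathbb E[V_jV_j^\top]\preceq I$ and $B=m$, so the expected norm is at most $3k$.

Next, draw signs $\sigma_j$ with $\mathbb E[\sigma_j\mid x_j]=f_a(x_j)$, independently across $j$. They are fair, and $g_a$ is a conditional expectation of $e_{r-1}((\sigma_j)_{j\notin A})$. For $q\ge2$, hypercontractivity therefore gives
$$\mathbb E\|g\|_\infty^2\le m^{2/q}\max_a\|g_a\|_q^2\le m^{2/q}(q-1)^{r-1}\binom k{r-1}.$$
Since $k\binom k{r-1}\le r^2\binom kr$, these estimates combine to
$$\mathbb E\|\mathbb E[\Phi_r\mid Y]\|_2^2\le O(s')\,4^r\,m^{2/q}(q-1)^{r-1}\qquad\text{for every }\alpha .$$

Choose $q=1+1/(16\theta^2)$. By the triangle inequality, the square root of the sum in the lemma is at most
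$$O(\sqrt{s'})\,m^{1/q}\sum_{r\ge1}(2\theta)^r(q-1)^{(r-1)/2}=O\big(\theta\sqrt{s'}\,m^{16\theta^2}\big).\qquad∎$$

Fix a seed for which the learner's success probability, averaged over $\mathcal D_{f_1},\dots,\mathcal D_{f_m}$, is at least $2/3$. Let $\Pi$ be the sequence of all its states.

The data sets that produce a given $\Pi$ form a product set across bags. So the likelihood ratio of $\Pi$ under $\mathcal D_{f_a}$ is $\prod_t\ell_{t,a}$, where $\ell_{t,a}=\mathbb E_0[L_{f_a}(\mathcal B_t,\alpha_t)\mid\Pi]$. Given the other bags, $\Pi$ is a function of bag $t$ with at most $2^{sN}$ values. Jensen's inequality and Lemma A.6 give
$$\sum_a\mathbb E_0(\ell_{t,a}-1)^2=O\big(\theta^2sN\,m^{32\theta^2}\big).\tag{6}$$

We combine the bags by the argument of Jayram (2009), which we include for completeness. Fix $a$. For $J\subseteq[n]$, let $\psi_J=\prod_{t\in J}\sqrt{\ell_{t,a}}$. Its square is the likelihood ratio of $\Pi$ when only the bags in $J$ come from $\mathcal D_{f_a}$, so $\psi_J$ is a unit vector in $L^2(\mathbb P_0)$. Put
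$$H_a(J)=1-\mathbb E_0\psi_J=\tfrac12\|\psi_J-1\|^2.$$
For disjoint sets, $H_a(J\cup J')=\frac12\|\psi_J-\psi_{J'}\|^2$. Hence any $w$ disjoint sets satisfy
$$\sum_{i<j}H_a(J_i\cup J_j)\le w\sum_iH_a(J_i).$$
For even $w$, a random perfect matching contains each pair with probability $1/(w-1)$. So the sets can be merged in pairs while multiplying $\sum_i H_a(J_i)$ by at most $w/(w-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. Since $\prod_{j\ge1}(1-2^{-j})^{-1}<4$,
$$H_a([n])\le4\sum_tH_a(\{t\})\le2\sum_t\mathbb E_0(\ell_{t,a}-1)^2.\tag{7}$$

Finally, excess risk at most $\theta\gamma/4$ under $\mathcal D_{f_a}$ implies $\langle f_a,\widehat h\rangle\ge\gamma/2$. By Bessel's inequality, any fixed $\widehat h$ satisfies this for at most $4/\gamma^2\le m/3$ indices. So the total variation distance between the laws of $\Pi$ under $\mathcal D_{f_a}$ and $\mathcal D_0$ is at least $1/3$ on average over $a$. This distance is at most $\sqrt{2H_a([n])}$, and therefore $\sum_aH_a([n])\ge m/18$. Together with (6) and (7), this proves the theorem. ∎

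### A.4 Proof of Theorem 5.3

(a) Let $\gamma=400\varepsilon$, and suppose that $f_1,\dots,f_j$ have been chosen with $j<D(\gamma)$. Some $h\in\mathcal H$ is at $L^1$ distance more than $\gamma$ from the span of $1,f_1,\dots,f_j$. By $L^1$–$L^\infty$ duality, there is $f_{j+1}:\mathcal X\to[-1,1]$ that is orthogonal to this span and has $\langle f_{j+1},h\rangle>\gamma$. This produces $m$ functions to which Theorem 5.1 applies with $\theta=1/100$.

(b) Let $\gamma=\varepsilon/4$. The affine functions of the features form a subspace of $L^1(\mu)$ of dimension at most $D$. Take an Auerbach basis $(\chi_a)$ of this subspace. This means that $\|\chi_a\|_1=1$ and that each coefficient of a vector is bounded by the vector's norm.

Let $\varphi_a$ equal $\chi_a$ on the set where $\sum_{a'}|\chi_{a'}|\le D/\gamma$, and $0$ elsewhere. The excluded set has measure at most $\gamma$. So each $h\in\mathcal H$ is within $L^1$ distance $2\gamma$ of a combination of the $\varphi_a$ with coefficients in $[-2,2]$. If every $\mathbb E[y\varphi_a]$ is estimated to within $\gamma/D$, then every $\mathbb E[yh]$ is estimated to within $4\gamma$. The maximizer of these estimates has excess risk at most $4\gamma=\varepsilon$.

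We have $\mathbb E[y\varphi_a]=\operatorname{Cov}(y,\varphi_a)+\mathbb E[y]\,\mathbb E[\varphi_a]$, where $\mathbb E[\varphi_a]\in[-1,1]$ is known from $\mu$. Estimate $\mathbb E[y]$ by averaging $2\alpha_t-1$. Estimate the covariance by averaging, over even $t$, the variables
$$(z_t-z_{t-1})\cdot k^{-1/2}\sum_{j}\big(\varphi_a(x_{tj})-\mathbb E\varphi_a\big).$$
These are independent and unbiased. Each factor is a normalized sum of independent, centered, bounded variables, so Cauchy–Schwarz and fourth moments bound the variance by $O((D/\gamma)^2)$.

By Chebyshev's inequality and a union bound, $n=O(D^5/\gamma^4)$ bags give accuracy $\gamma/(2D)$ for all $a$ with probability at least $0.9$. Rounding each summand to a multiple of $\gamma/(4D)$ adds error at most $\gamma/(2D)$. By Markov's inequality, with probability at least $0.9$ all partial sums stay below a fixed polynomial in $D/\gamma$. Each running sum then occupies $O(\log(2D/\varepsilon))$ bits, and the previous proportion occupies $\lceil\log_2(k+1)\rceil$ bits. ∎
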